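# PivotSearch: Optimal Black-Box Region Ordering Beyond Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Search-based visual attribution orders the $n$ regions of an image so that inserting them restores a model's response early. The model can only be evaluated, and its response mixes redundancy with synergy, so the submodular theory of greedy search does not apply. We give a randomized algorithm, PivotSearch, that competes with the best of all orderings using $O(n\log^3 n)$ evaluations at fixed accuracy. Call a response *$\gamma$-bracketed* if a region's gain in any context is at most $\gamma$ times the sum of its gains in any smaller and any larger context. On these responses, PivotSearch approximates the min-sum loss, which measures the area above the insertion curve, within a factor $4\gamma(1+\varepsilon)$. Any fixed factor below $4\gamma$ requires exponentially many evaluations. The same algorithm achieves a constant factor on S-shaped responses, including one-hidden-layer sigmoid networks of any width with nonnegative weights and bounded input weights. It is given no information about the structure of the response. The upper bounds also hold for deletion curves and for the sufficiency–necessity score.

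## 1 Introduction

An explanation of a visual prediction is often a ranking of image regions. The ranking is tested by revealing the regions in order, or removing them in order, and recording the model's response [2]. Finding a faithful explanation is thus an optimization problem over permutations, in which every function value costs a forward pass.

The leading search methods build the ranking greedily from a score that adds a region's sufficiency to its necessity [3], [4]. Gu et al. [1] showed that this score is submodular only when it is modular. They also observed both redundancy and synergy in real models. Their algorithm, PhaseWin, reduces the quadratic cost of greedy search.

Two gaps remain. The first concerns the assumptions. The analysis of PhaseWin requires the score to be a submodular function of activated blocks plus a small residual, and to be aligned with the response. Its cost is linear when the number of blocks is bounded. Strong synergy lies outside this model. The second gap concerns the benchmark: a single interaction among three regions can make greedy search itself arbitrarily bad (Remark 1).

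We therefore ask whether near-linearly many evaluations suffice to compete with the *optimal* ordering when the response is far from submodular. We show that they do for large classes of monotone responses. PivotSearch samples an ordering, finds by binary search the region that carries the response across a random level, and credits that region. Repeating this step learns a good distribution over orderings.

Our contributions are as follows.

- **An exact approximation threshold.** For every $\gamma\ge1$, the best black-box ratio for $\gamma$-bracketed responses is $4\gamma$. Near-linearly many evaluations approach it, and subexponentially many cannot beat it. Already for $\gamma=1$, the class strictly contains all sums of a monotone submodular and a monotone supermodular function.
- **A guarantee for S-shaped responses.** The same algorithm achieves a constant ratio on sums of sigmoid units and counting thresholds, without access to the units.
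- **Guarantees for the reported metrics.** The bounds apply directly to area-weighted insertion and deletion curves, with no alignment assumption.

## 2 Related Work

### 2.1 Search-Based Attribution

Insertion and deletion curves were proposed with RISE [2]. LIMA [3] and VPS [4] order regions greedily, and PhaseWin [1] accelerates that search. Møller et al. [5] optimize the two areas through a Monte Carlo approximation. We take the problem formulation from [1].

### 2.2 Min-Sum Ordering

With equal areas, our loss is the min-sum ordering objective. For monotone submodular responses, greedy search has ratio 4, and improving on 4 is NP-hard [6]–[8]. For monotone supermodular responses, ratio 2 is available through submodular minimization or convex programming [8], [9]. In that special case our ratio is weaker.

The closest general result is due to Happach et al. [10]. They turn an $\alpha$-approximation for the densest extension of a prefix into a $4\alpha$-approximate ordering. This gives greedy search the ratio $4\gamma$ when enlarging the context raises no gain by more than a factor $\gamma$. Bracketing allows gains to rise by any factor.

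Sums of counting thresholds define generalized min-sum set cover. Its ratio has been improved from a large constant [11] through 4.642 [12] to 4 [13]. Those algorithms read the individual thresholds. We know of no published constant-factor algorithm that uses only values of their sum, nor of one for bracketed responses. Without monotonicity, even submodular linear ordering has no constant-factor approximation with polynomially many evaluations [14].

### 2.3 Optimization Beyond Submodularity

Bai and Bilmes [15] studied the maximization of submodular-plus-supermodular functions, with guarantees that depend on curvature. One-sided relaxations of submodularity appear in [16], [17].

Several of our ingredients are borrowed. Independent arrival times follow the $\alpha$-point rounding of [12]. Using one learner per time slot follows [7], and the learners use the exploration and importance weighting of [18]. Sampling one coordinate of a marginal vector with few evaluations is an idea from submodular minimization [19]. The lower bound combines the inverse-square profile behind [6] with hidden-set constructions as in [17], [20]. The new ingredients are the credit rule and its analysis.

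## 3 Method

### 3.1 Problem Setup

Let $U$ be a set of $n\ge2$ regions with areas $a_e>0$, scaled so that $\max_e a_e=1$. Put $A=\sum_e a_e$. For a set function $H$, write
$$\Delta_H(e\mid X)=H(X\cup\{e\})-H(X),\qquad r_H(X)=H(U)-H(X),$$
and define its dual by $H^\#(X)=H(U)-H(U\setminus X)$.

A *response* is a nondecreasing function $G$, normalized so that $G(\varnothing)=0$ and $G(U)=1$. It is accessible only through evaluations. For an ordering $\pi$ with prefixes $P_t^\pi$, the insertion AUC and the *loss* are
$$\operatorname{AUC}_G(\pi)=\sum_{t=1}^n\frac{a_{\pi_t}}A\,G(P_t^\pi),\qquad L_G(\pi)=1+A\bigl(1-\operatorname{AUC}_G(\pi)\bigr).$$
Thus the loss is the area above the insertion curve plus the area of one largest region. Let $L_G^\star=\min_\pi L_G(\pi)$.

Let $\operatorname{pre}_\pi(e)$ be the set of regions before $e$, and let $\ell_\pi(e)$ be one plus their total area. Exchanging sums gives
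$$L_G(\pi)=\sum_e\ell_\pi(e)\,\Delta_G(e\mid\operatorname{pre}_\pi(e)).\tag{1}$$
In particular $1\le L_G\le n$. With equal areas, $\ell_\pi(e)$ is the position of $e$.

The deletion AUC is $1-\operatorname{AUC}_{G^\#}$, and the sufficiency–necessity score is $F=G+G^\#$.

**Definition 1 (Bracketing).** Let $\gamma\ge1$. A nondecreasing function $H$ is *$\gamma$-bracketed* if
$$\Delta_H(e\mid Y)\le\gamma\bigl(\Delta_H(e\mid X)+\Delta_H(e\mid Z)\bigr)\qquad\text{whenever }X\subseteq Y\subseteq Z\subseteq U\setminus\{e\}.$$

Regard $X$ as the baseline and $Z\cup\{e\}$ as the full image. The two terms on the right are then the sufficiency and the necessity of $e$. Bracketing says that their sum controls the effect of $e$ in every intermediate context.

**Proposition 1.** Nondecreasing functions that are submodular, supermodular, or of degree at most two are 1-bracketed. The $\gamma$-bracketed functions are closed under nonnegative combinations and duality. Some 1-bracketed functions are not the sum of a nondecreasing submodular and a nondecreasing supermodular function.

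Gains that peak in intermediate contexts can make $\gamma$ large or infinite. We treat the standard examples separately.

**Definition 2 (Units).** A *counting unit* is a function $\mathbf 1[|X\cap C|\ge k]$ with $C\subseteq U$ and $1\le k\le|C|$. For $\lambda\ge1$, a *$\lambda$-smooth unit* is a function $\phi(w(X))$, where $w(X)=\sum_{e\in X}w_e$ with all $w_e\ge0$, the function $\phi\in C^1(\mathbb R)$ is nondecreasing, and
$$\phi'(y)\le\lambda\phi'(y')\qquad\text{whenever }|y-y'|\le\max_e w_e.$$

A logistic unit with weights in $[0,W]$ and any bias is $\exp(W)$-smooth, because $|\phi''|\le\phi'$.

**Remark 1 (Failure of greedy search).** Take unit areas, $n\ge4$, a set $C$ of three regions, and
$$G(X)=(1-n^{-2})\,\mathbf 1[C\subseteq X]+n^{-2}\,\frac{|X\setminus C|}{n-3}.$$
This response is supermodular, and $L_G^\star\le4$. Greedy search on $G$ takes $C$ last. Greedy search on $F$ takes one region of $C$ first, after which the other two have zero gain and come last. Both orderings have loss at least $n-1$.

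### 3.2 Pivot-Driven Search

Fix $\varepsilon\in(0,1]$ and put $\eta=\varepsilon/21$. Regions receive random arrival times, and time is divided into phases
$$I_j=[v_j,v_{j+1}),\qquad v_j=\tfrac12(1+\eta)^{j-1},\qquad j\ge1.$$
Let $J$ be the least index with $v_{J+1}\ge2A/\eta$. Then $J=O(\eta^{-1}\log(n/\eta))$.

The algorithm keeps a weight $\omega_{ej}$ for every region $e$ and phase $j\le J$. It also keeps an incumbent ordering $\sigma$, its insertion curve, and its loss $B=L_G(\sigma)$. The *pivot* of a level $\theta\in(0,1]$ in an ordering $\pi$ is the region $\pi_t$ with $G(P_{t-1}^\pi)<\theta\le G(P_t^\pi)$.

**Algorithm 1 (PivotSearch).** Start with all weights equal to 1 and any $\sigma$. Run $K=\lceil18\eta^{-4}Jn\ln n\rceil$ rounds of the following steps, then return $\sigma$.

1. **Set the rates.** Put $q_{ej}=(1-\eta)\,\omega_{ej}/\sum_f\omega_{fj}+\eta/n$ and $d_e=\ell_\sigma(e)/\eta$. Define
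$$\rho_e(v)=\sum_{j=1}^Jq_{ej}\Bigl(\mathbf 1[v\in I_j]+\eta^2\frac v{v_j}\mathbf 1[v<v_j]\Bigr)+\frac{2a_ev}{d_e^2}\mathbf 1[v<d_e].\tag{2}$$
2. **Sample an ordering.** Draw independent times $\tau_e$ with distribution functions
$$p_e(v)=\min\Bigl\{1,\ \frac1{a_e}\int_0^v\rho_e\Bigr\}.$$
Let $\pi$ list the regions by increasing time.
3. **Sample a level.** Let $s(\theta)$ be the value of $\ell_\sigma$ at the pivot of $\theta$ in $\sigma$. By (1), $\int_0^1s=B$. Draw $\theta$ with density $s/B$.
4. **Credit the pivot.** Find the pivot $e$ of $\theta$ in $\pi$ by binary search. For each $j\le J$, set
$$b_{ej}=\frac{|I_j\cap[0,\tau_e]|}{a_e}+\mathbf 1[\tau_e\in I_j]\,\frac{1-p_e(\tau_e)}{\rho_e(\tau_e)},\qquad g_{ej}=\frac{v_jb_{ej}}{s(\theta)}.\tag{3}$$
Set $g_{fj}=0$ for $f\ne e$. Multiply every $\omega_{fj}$ by $1+\eta^3g_{fj}/n$.
5. **Update the incumbent.** With probability $1/n$, evaluate the whole curve of $\pi$, and replace $\sigma$ by $\pi$ if its loss is smaller. If this would bring the number of such evaluations above $6K/n$, stop and return $\sigma$ instead.

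The first term of (2) follows the learned weights. The second lets regions arrive early at a low rate, which matters for S-shaped responses. The third enforces a deadline, which keeps the credits bounded.

The two terms of $b_{ej}$ correspond to the two sides of the bracket. The first estimates what a missing region will contribute when it eventually arrives. The second estimates what it would contribute immediately.

### 3.3 Theoretical Guarantees

On every response, PivotSearch makes
$$O(K\log n)=O\bigl(\varepsilon^{-5}n\log^3(n/\varepsilon)\bigr)$$
evaluations. It is not given the decompositions or the parameters $\gamma,\mu,\lambda$ that appear below.

**Theorem 1 (Bracketed responses).** Let $G=H+R$, where $H$ is $\gamma$-bracketed and $R$ is any nondecreasing function. Put $\mu=R(U)-R(\varnothing)$. With probability at least $2/3$, the output satisfies
$$L_G(\sigma)\le4\gamma(1+\varepsilon)L_G^\star+O(\mu A/\varepsilon).$$

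**Theorem 2 (Optimality).** Fix $\gamma\ge1$ and $\delta>0$. There is $c>0$ such that the following holds for infinitely many $n$, with unit areas. For every randomized algorithm making at most $2^{cn}$ evaluations, there is a $\gamma$-bracketed response on which its loss exceeds $(4\gamma-\delta)L_G^\star$ with probability at least $1-2^{-cn}$.

**Theorem 3 (S-shaped responses).** Let $G$ be a nonnegative combination of a $\gamma$-bracketed function and any finite number of $\lambda$-smooth units and counting units. With probability at least $2/3$, the output satisfies
$$L_G(\sigma)\le O(\gamma+\lambda^3\varepsilon^{-2})\,L_G^\star.$$

All implied constants are absolute. Keeping the best of $t$ runs lowers the failure probability in Theorems 1 and 3 to $3^{-t}$.

**Corollary 1 (Insertion and deletion).** The hypotheses of Theorems 1 and 3 pass from $G$ to $G^\#$ and to $F/2$ with the same parameters. Moreover, if $G$ is $\gamma$-bracketed, then four runs yield, with probability at least $2/3$, one ordering whose insertion loss and deletion loss are each within $8\gamma(1+\varepsilon)$ of their separate optima.

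**Remark 2 (Number of evaluations).** Any constant ratio needs $\Omega(n)$ evaluations, by an instance of Kuhnle [21]. Take unit areas and $G(X)=\min\{1,|X|/k+\mathbf 1[e^\star\in X]\}$, with $e^\star$ uniformly random. The optimum is 1, and the loss is $(k+1)/2$ unless $e^\star$ is among the first $k$ regions. Only sets of size below $k$ are informative, so $Q$ evaluations achieve this with probability at most $(Q+1)k/n$.

The proofs are in Appendices A–C.

## 4 Conclusion

Synergy can defeat greedy search, but near-optimal orderings can still be found with near-linearly many evaluations. For $\gamma$-bracketed responses the best ratio is exactly $4\gamma$, and the same search gives a constant ratio on sums of S-shaped units.

These results are asymptotic and assume monotonicity. The constants are too large to promise savings at 50–100 regions, and we have not measured $\gamma$ on trained models. We have not determined the best ratios for S-shaped responses or for scores of the special form $G+G^\#$.

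## Appendix A: Bracketing, Submodularity and Supermodularity

*Proof of Proposition 1.* Let $X\subseteq Y\subseteq Z\subseteq U\setminus\{e\}$. Submodularity bounds the gain at $Y$ by the gain at $X$, and supermodularity bounds it by the gain at $Z$. For degree at most two, the gain is affine in the context, so
$$\Delta_H(e\mid Y)+\Delta_H(e\mid X\cup(Z\setminus Y))=\Delta_H(e\mid X)+\Delta_H(e\mid Z).$$
All gains are nonnegative, which proves the first claim.

The defining inequality is linear in $H$. It is preserved by duality because $\Delta_{H^\#}(e\mid X)=\Delta_H(e\mid U\setminus(X\cup\{e\}))$.

Finally, let $H(X)=|X|+\frac13\mathbf 1[|X|\text{ is odd}]$. Its gains are $2/3$ or $4/3$, so it is 1-bracketed. Along a maximal chain in $U\setminus\{e\}$, the gain of $e$ has total variation $2(n-1)/3$. For a sum of the stated kind, this variation would be at most $\Delta_H(e\mid\varnothing)+\Delta_H(e\mid U\setminus\{e\})\le8/3$. This is impossible for $n\ge6$. ∎

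## Appendix B: Necessity of the Factor $4\gamma$

*Proof of Theorem 2.* Ratios of the loss (1) are invariant under scaling, so we omit the normalization of $G$.

**Construction.** Fix an integer $p\ge3$, and let $m$ be a large multiple of $p$. Put
$$d=m/p,\quad k=\lceil m/\gamma\rceil,\quad b=1-1/m,\quad M=\lceil2m\ln p\rceil,\quad N=8^pM.$$
The ground set consists of parts $U_1,\dots,U_p$ of size $N$. In each $U_i$, choose a uniformly random subset $T_i$ of size $d+k$. For a set $X$, define
$$y_i=(|X\cap T_i|-d)^+,\qquad u_i=|X\cap U_i|-y_i,$$
$$f_i(X)=b^{u_i}(1-y_i/k),\qquad r_i(X)=(f_i(X)-b^M)^+.$$
Let $G(X)=\sum_i i^{-2}\bigl(r_i(\varnothing)-r_i(X)\bigr)$.

**Bracketing.** Adding $e\in U_i$ increases exactly one of $u_i,y_i$ by one. If $e\notin T_i$, then $f_i$ drops by $f_i/m$. If $e\in T_i$, then $f_i$ drops by $b^{u_i}/m$ or by $b^{u_i}/k$. Since $1\le m/k\le\gamma$, the drop at any $Y\supseteq X$ is at most $\gamma$ times the drop at $X$.

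The drop in $r_i$ is the minimum of $r_i$ and the drop in $f_i$, so it has the same property. Hence $G$ is $\gamma$-bracketed.

**Indistinguishability.** Define $\bar G$ in the same way, with $b^{|X\cap U_i|}$ in place of $f_i$. The $i$-th terms of $G$ and $\bar G$ agree if $|X\cap T_i|\le d$. They also agree if $|X\cap U_i|\ge M$, because $1-y_i/k\le b^{y_i}$. For a fixed $X$ with $|X\cap U_i|<M$,
$$\Pr\bigl[|X\cap T_i|>d\bigr]\le\binom{d+k}d(M/N)^d\le4^m8^{-m}=2^{-m}.$$

Fix the coins of an algorithm making $Q$ evaluations, and run it on $\bar G$. Except with probability $(Q+n)p2^{-m}$, the two functions agree on all its queries and on all prefixes of its output. In that event, its loss on $G$ is at least $L_{\bar G}^\star$.

**The gap.** Listing $T_1,\dots,T_p$ first gives
$$L_G^\star\le\sum_i i^{-2}\cdot i(d+k)\le(d+k)(1+\ln p).$$

Along any ordering, the positive gains of $\bar G$ are the numbers $i^{-2}b^s/m$ with $i\le p$ and $0\le s<M$. Let $\nu(x)$ count those exceeding $x$. They occupy distinct positions, so $L_{\bar G}^\star\ge\frac12\int_0^\infty\nu(x)^2\,dx$.

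Take $x=1/(mt^2)$ with $1\le t\le p$. Since $b\ge\exp(-1/(m-1))$,
$$\nu(x)\ge2(m-1)\sum_{i\le t}\ln(t/i)\ge2(m-1)(t-1-\ln t).$$
Using $(t-1-\ln t)^2\ge t^2-2t(1+\ln t)$, we obtain
$$L_{\bar G}^\star\ge\frac{4(m-1)^2}m\int_1^p\frac{(t-1-\ln t)^2}{t^3}\,dt\ge\frac{4(m-1)^2}m(\ln p-4).$$
As $m\to\infty$, the ratio of the two bounds tends to
$$\frac{4(\ln p-4)}{(1/p+1/\gamma)(1+\ln p)},$$
which exceeds $4\gamma-\delta$ for large $p$. For this $p$ we have $n=O(m)$. Thus $(2^{cn}+n)p2^{-m}\le2^{-cn}$ for small $c$ and large $m$. Averaging over the hidden sets gives a fixed hard response. ∎

## Appendix C: Proofs of the Main Theorems

### C.1 One Round

Fix a round and condition on all earlier rounds. The times $\tau_e$ are almost surely distinct. Write
$$S_v=\{e:\tau_e\le v\},\qquad x_e^H=\Delta_H(e\mid\operatorname{pre}_\pi(e)),$$
$$c_e^H(v)=\mathbf 1[e\notin S_v]\bigl(\Delta_H(e\mid S_v)+x_e^H\bigr).$$
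The quantities $r_H$, $x_e^H$ and $c_e^H$ are linear in $H$, and they are nonnegative when $H$ is nondecreasing. We omit the index $H$ when $H=G$. Define
$$V=\mathbb E\int_0^\infty r(S_v)\,dv=\mathbb E\sum_e\tau_ex_e,$$
and write $\langle z,g\rangle=\sum_e\sum_{j\le J}z_{ej}g_{ej}$. We repeatedly use that $\tau_e$ is independent of the process $(S_v\setminus\{e\})_{v\ge0}$.

**Lemma 1 (Arrival times).** Put $\kappa=3/\eta^2$.

- (a) $\tau_e\le d_e\le v_{J+1}$.
- (b) $vp_e'(v)\le\kappa p_e(v)$ almost everywhere. Hence $p_e(u)\ge(u/v)^\kappa p_e(v)$ for $0<u\le v$.
- (c) $\mathbb E\,L_G(\pi)\le1+(1+6\eta)V$.

*Proof.* (a) The last term of (2) has integral $a_e$ on $[0,d_e]$, and $\ell_\sigma(e)\le2A$.

(b) It suffices to check $v\psi(v)\le\kappa\int_0^v\psi$ for each of the $J+1$ summands $\psi$ of (2). On a linear ramp the ratio is 2. For the $j$-th summand at $v\in I_j$, it is at most $(1+\eta)v_j/(\eta^2v_j/2)\le\kappa$.

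(c) We first show that $\sum_e\rho_e\le1+6\eta$. The indicators of the phases contribute at most 1. Their ramps contribute $\eta^2\sum_{v_j>v}v/v_j\le2\eta$.

For the last term of (2), assign to $e$ the interval $[\ell_\sigma(e)-1,\ \ell_\sigma(e)-1+a_e)$. These intervals are disjoint. If $v<d_e$, then $\max\{u,\eta v\}\le\ell_\sigma(e)$ for every $u$ in the interval of $e$. The total contribution is therefore at most
$$2\eta^2v\int_0^\infty\max\{u,\eta v\}^{-2}\,du=4\eta.$$

Now $L_G(\pi)=1+\sum_ea_er(S_{\tau_e})$. Independence and monotonicity give
$$a_e\mathbb E\,r(S_{\tau_e})=\int\mathbb E\,r(S_v\cup\{e\})\,a_ep_e'(v)\,dv\le\int\mathbb E\,r(S_v)\,\rho_e(v)\,dv.$$
Summing over $e$ proves the claim. ∎

The next lemma says that the credit measures both sides of the bracket, while its average under $q$ is bounded by a single copy of $V$.

**Lemma 2 (Credit).** We have $0\le g_{ej}\le n/\eta^2$ and
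$$B\,\mathbb E\langle q,g\rangle\le V,\qquad B\,\mathbb E\,g_{ej}=\frac{v_j}{a_e}\,\mathbb E\int_{I_j}c_e(v)\,dv.\tag{4}$$

*Proof.* Define $b_{ej}$ by (3) for every region. We have $\rho_e\ge q_{ej}$ on $I_j$, and almost surely $\int_0^{\tau_e}\rho_e=a_ep_e(\tau_e)$. Hence
$$\sum_jq_{ej}b_{ej}\le p_e(\tau_e)+\bigl(1-p_e(\tau_e)\bigr)=1.$$
Since $b_{ej}=0$ unless $v_j\le\tau_e$, it follows that
$$\sum_jq_{ej}v_jb_{ej}\le\tau_e.\tag{5}$$

By Lemma 1(a), the shortest prefix of $\sigma$ that reaches $\theta$ has fully arrived by time $s(\theta)/\eta$. So the pivot $e$ in $\pi$ has $\tau_e\le s(\theta)/\eta$. Together with (5) and $q_{ej}\ge\eta/n$, this gives $g_{ej}\le n/\eta^2$.

Given the arrival times, the levels with pivot $e$ form an interval of length $x_e$. The factors $s(\theta)$ cancel, so $B\,\mathbb E\,g_{ej}=v_j\mathbb E[x_eb_{ej}]$. The first part of (4) now follows from (5).

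Finally, $a_ep_e'=\rho_e$ wherever $p_e<1$, so
$$a_e\mathbb E[x_eb_{ej}]=\mathbb E\int_{I_j}\mathbf 1[e\notin S_v]\,x_e\,dv+\int_{I_j}(1-p_e(v))\,\mathbb E\,\Delta_G(e\mid S_v\setminus\{e\})\,dv.$$
By independence, the right side equals $\mathbb E\int_{I_j}c_e(v)\,dv$. ∎

### C.2 From Rounds to an Ordering

**Lemma 3 (Learning).** Fix $\Theta>0$ and numbers $z_{ej}\ge0$ with $\sum_ez_{ej}\le1$ for every $j$. Suppose that, in every round and for every history,
$$2V+1\le\Theta+B\,\mathbb E\langle z,g\rangle.\tag{6}$$
Then the output has loss at most $\Theta/(1-10\eta)$ with probability at least $2/3$.

*Proof.* The early stop in Step 5 occurs with probability at most $1/6$, by Markov's inequality. It suffices to show that the process without this stop fails with probability at most $1/6$.

Put $\zeta=\eta^3/n$, so that $\zeta g_{ej}\le\eta$. After any number of rounds, indexed by $i$, the update rule gives
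$$(1-\eta)\zeta\sum_ig^i_{ej}\le\ln\omega_{ej}\le\ln\sum_f\omega_{fj}\le\ln n+\frac\zeta{1-\eta}\sum_i\sum_fq^i_{fj}g^i_{fj}.\tag{7}$$
Let $B'$ be the incumbent's loss at the end of a round, and set
$$D=\langle z,g\rangle-(1+3\eta)\langle q,g\rangle+n\ln(B/B').$$
We have $(1-\eta)^{-2}\le1+3\eta$, and all losses lie in $[1,n]$. By (7), the sum of $D$ over any initial segment of rounds is therefore at most
$$2J\zeta^{-1}\ln n+n\ln n\le3\eta^{-3}Jn\ln n.\tag{8}$$

Now condition on the history before a round. By (6), (4) and Lemma 1(c),
$$\mathbb E\bigl[\langle z,g\rangle-(1+3\eta)\langle q,g\rangle\bigr]\ge\frac{(1-3\eta)V+1-\Theta}B\ge\frac{(1-9\eta)\,\mathbb E\,L_G(\pi)-\Theta}B.$$
By Step 5 and the inequality $\ln t\ge1-1/t$,
$$\mathbb E\bigl[n\ln(B/B')\bigr]\ge\mathbb E\Bigl(1-\frac{L_G(\pi)}B\Bigr)^+\ge(1-9\eta)\Bigl(1-\frac{\mathbb E\,L_G(\pi)}B\Bigr).$$
Adding the two bounds gives $\mathbb E\,D\ge1-9\eta-\Theta/B$.

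Call a round *bad* if it starts with $B>\Theta/(1-10\eta)$. Whether a round is bad is determined by its history, and a bad round has $\mathbb E\,D\ge\eta$. Since $B$ never increases, the bad rounds form an initial segment. By (8), their expected number is at most $3\eta^{-4}Jn\ln n\le K/6$. Hence all $K$ rounds are bad with probability at most $1/6$. ∎

### C.3 Bracketed Responses

**Lemma 4 (Two-sided certificate).** If $H$ is $\gamma$-bracketed, then for every set $T$ and time $v$,
$$r_H(S_v)\le r_H(T)+\gamma\sum_{e\in T}c_e^H(v).$$

*Proof.* Add the regions of $T\setminus S_v$ to $S_v$ in the order $\pi$. When $e$ is added, its context lies between $S_v$ and $\operatorname{pre}_\pi(e)$. Its gain is therefore at most $\gamma c_e^H(v)$. The final set contains $T$. ∎

*Proof of Theorem 1.* Fix an optimal ordering $\pi^\star$. Let $o(t)$ interpolate linearly the values of $r$ on its prefixes, as a function of prefix area, with $o(t)=0$ for $t\ge A$. Since all areas are at most 1, the trapezoid rule gives $\int_0^\infty o\le L_G^\star-\frac12$.

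Let $y_e(t)$ be the fraction of $e$ that lies within the first $t$ units of area of $\pi^\star$. Then $\sum_ea_ey_e(t)\le t$. Apply Lemma 4 to two consecutive prefixes and average. Since $r_R\le\mu$, $r_H\le r$ and $c_e^H\le c_e$, we obtain
$$r(S_v)\le o(t)+\mu+\gamma\sum_ey_e(t)\,c_e(v)\qquad(t\ge0).$$

On $I_j$, use $t_j=v_j/(2\gamma)$, and put $z_{ej}=a_ey_e(t_j)/t_j$. Then $\sum_ez_{ej}\le1$. Times before $v_1$ contribute at most $1/2$ to $V$, and times after $v_{J+1}$ contribute nothing. Integrating and using (4) gives
$$V\le\frac12+\sum_{j\le J}|I_j|\,o(t_j)+\mu v_{J+1}+\frac B2\,\mathbb E\langle z,g\rangle.$$
Because $o$ is nonincreasing,
$$\sum_j|I_j|\,o(t_j)\le\int_0^\infty o\Bigl(\frac v{2\gamma(1+\eta)}\Bigr)dv\le2\gamma(1+\eta)\Bigl(L_G^\star-\frac12\Bigr).$$
Also $v_{J+1}\le3A/\eta$ and $\gamma\ge1$. Thus (6) holds with
$$\Theta=4\gamma(1+\eta)L_G^\star+6\mu A/\eta.$$
Lemma 3 completes the proof, since $(1+\eta)/(1-10\eta)\le1+\varepsilon$. ∎

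### C.4 S-Shaped Responses

A unit can have negligible gains long before it turns on, so Lemma 4 fails at individual times. A version integrated over time still holds.

**Lemma 5 (Integrated certificate).** Let $(T_v)_{v\ge0}$ be a deterministic, right-continuous, increasing family of sets that starts at $\varnothing$ and ends at $U$. Every $\lambda$-smooth unit or counting unit $h$ satisfies
$$\mathbb E\int_0^\infty r_h(S_v)\,dv\le4\int_0^\infty r_h(T_v)\,dv+6\kappa\lambda^3\,\mathbb E\int_0^\infty\sum_{e\in T_v}c_e^h(v)\,dv.$$

*Proof.* The last expectation equals $\Sigma_1+\Sigma_2$, where
$$\Sigma_1=\mathbb E\int\sum_{e\in T_v\setminus S_v}\Delta_h(e\mid S_v)\,dv,\qquad\Sigma_2=\mathbb E\int\sum_{e\in T_v\setminus S_v}x_e^h\,dv.$$

**Smooth units.** Let $h(X)=\phi(w(X))$ and $W=\max_ew_e$. Let $\tau(y)$ and $t(y)$ be the first times at which $w(S_v)\ge y$ and $w(T_v)\ge y$, respectively. With $y$ ranging over $(0,w(U)]$,
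$$\int r_h(S_v)\,dv=\int\phi'(y)\tau(y)\,dy,\qquad\int r_h(T_v)\,dv=\int\phi'(y)t(y)\,dy.$$
We have $\tau(y)\le2t(y)+E_1(y)+E_2(y)$, where
$$E_1(y)=\bigl(\tau(y)-\max\{t(y),\tau(y-W)\}\bigr)^+,$$
$$E_2(y)=\tau(y-W)\,\mathbf 1[\tau(y-W)\ge2t(y)].$$

The quantity $E_1(y)$ is the length of time during which $y-W\le w(S_v)<y\le w(T_v)$. For fixed $v$, the levels satisfying this condition have measure at most $w(T_v\setminus S_v)$. They lie in $[w(S_v),w(S_v)+W]$. If $m$ is the minimum of $\phi'$ on that interval, then $\phi'\le\lambda m$ there, and $\Delta_h(e\mid S_v)\ge mw_e$ for $e\notin S_v$. Therefore
$$\mathbb E\int\phi'E_1\le\lambda\Sigma_1.$$

If $E_2(y)>0$, let $e$ be the region arriving at time $\tau(y-W)$. Then $w(S_{\tau_e})\le y\le w(T_{\tau_e/2})$. Also $\phi'(y)\le\lambda\phi'(y-W)$, and the integral of $\phi'$ over the levels crossed by $e$ is $x_e^h$. Hence
$$\int\phi'E_2\le\lambda\sum_e\tau_ex_e^h\,\mathbf 1\bigl[w(S_{\tau_e})\le w(T_{\tau_e/2})\bigr].\tag{9}$$
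If $e\in T_{\tau_e/2}$, then $e\in T_v\setminus S_v$ throughout $[\tau_e/2,\tau_e)$. These terms contribute at most $2\lambda\Sigma_2$ to the expectation of (9).

The other terms are $\lambda\tau_e\psi_e(\tau_e)$, where
$$\psi_e(v)=\mathbf 1[e\notin T_{v/2}]\;\mathbf 1\bigl[w(S_v\cup\{e\})\le w(T_{v/2})\bigr]\;\Delta_h(e\mid S_v\setminus\{e\}).$$
The process $\psi_e$ is independent of $\tau_e$. By Lemma 1(b),
$$\mathbb E[\tau_e\psi_e(\tau_e)]\le\kappa\int p_e(v)\,\mathbb E\,\psi_e(v)\,dv=\kappa\,\mathbb E\int\mathbf 1[e\in S_v]\,\psi_e(v)\,dv.$$
The sum $\sum_{e\in S_v}\psi_e(v)$ vanishes unless $w(S_v)\le w(T_{v/2})$. In that case it is at most
$$\lambda\phi'(w(S_v))\,w(S_v\setminus T_{v/2})\le\lambda\phi'(w(S_v))\,w(T_{v/2}\setminus S_v)\le\lambda^2\sum_{e\in T_v\setminus S_v}\Delta_h(e\mid S_v).$$
So these terms contribute at most $\kappa\lambda^3\Sigma_1$. Adding the bounds proves the lemma for smooth units.

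**Counting units.** Let $h(X)=\mathbf 1[|X\cap C|\ge k]$. Let $\tau$ and $t>0$ be the times at which $h(S_v)$ and $h(T_v)$ become 1. It suffices to prove $\mathbb E\,\tau\le4t+6\kappa(\Sigma_1+\Sigma_2)$.

Fix $T\subseteq T_t\cap C$ with $|T|=k$. Let $e^\ast$ be the region arriving at time $\tau$, and put
$$Y=\mathbb E\bigl[\tau\,\mathbf 1[e^\ast\in T,\ \tau\ge2t]\bigr].$$
On this event, $x^h_{e^\ast}=1$ and $e^\ast\in T_v\setminus S_v$ throughout $[\tau/2,\tau)$. Hence $Y\le2\Sigma_2$.

It remains to handle the event that $e^\ast\notin T$ and $\tau\ge4t$. Condition on the arrival times of $T$. Let $\alpha_m$ be the time at which $|T\setminus S_v|$ drops to $m$, with $\alpha_k=0$. Let $N(v)=|S_v\cap(C\setminus T)|$, and let $\xi_m$ be the time at which $N$ reaches $m$.

If $e^\ast\notin T$, then $\tau=\xi_m\in(\alpha_m,\alpha_{m-1})$ for exactly one $m\in\{1,\dots,k\}$. Put $\beta_m=\exp(-1/(\kappa m))\ge1/2$, and distinguish two cases.

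*Case 1: $\beta_m\xi_m\ge\alpha_m$.* Condition further on $\xi_m=v$ and on which $m-1$ regions of $C\setminus T$ arrived earlier. Their times are independent, with distribution functions $p_f(\cdot)/p_f(v)$. By Lemma 1(b), they all precede $\beta_mv$ with probability at least $\beta_m^{\kappa m}>1/3$.

When they do, exactly $k-1$ regions of $C$ are present throughout $[\beta_mv,v)$, an interval that lies after $t$. Each of the $m$ missing regions of $T$ then has gain 1. The integral in $\Sigma_1$ is therefore at least $m(1-\beta_m)v\ge v/(2\kappa)$. The events for different $m$ are disjoint, so this case contributes at most $6\kappa\Sigma_1$ to $\mathbb E\,\tau$.

*Case 2: $\alpha_m<\xi_m<\alpha_m/\beta_m$.* Here $\tau\le2\alpha_m$, so $\alpha_m\ge2t$ and $m<k$. For $v\in(\alpha_m,\alpha_m/\beta_m)$, the two parts of Lemma 1(b) bound the density of $\xi_m$ by
$$\frac\kappa v\sum_{f\in C\setminus T}\Pr[f\in S_v,\ N(v)=m]=\frac{\kappa m}v\Pr[N(v)=m]\le\frac{3\kappa m}v\Pr[N(\alpha_m)=m].$$
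Integrating shows that this case has probability at most $3\Pr[N(\alpha_m)=m]$. The event $N(\alpha_m)=m$ says precisely that $\tau=\alpha_m$ and $e^\ast\in T$. Summing over the $m$ with $\alpha_m\ge2t$, this case contributes at most $6Y$.

Altogether,
$$\mathbb E\,\tau\le4t+6\kappa\Sigma_1+7Y\le4t+6\kappa\Sigma_1+14\Sigma_2,$$
and $6\kappa\ge14$. ∎

*Proof of Theorem 3.* Put $M=\gamma+6\kappa\lambda^3$ and fix an optimal ordering $\pi^\star$. Let $T_v=\varnothing$ for $v<v_1$. For $v\in I_j$, with any $j\ge1$, let $T_v$ be the longest prefix of $\pi^\star$ of area at most $v_j/(2M)$.

Region $e$ enters $T_v$ by time $2M(1+\eta)\ell_{\pi^\star}(e)$. By (1), $\int r(T_v)\,dv\le3ML_G^\star$.

Put $z_{ej}=2Ma_e\mathbf 1[e\in T_{v_j}]/v_j$, so that $\sum_ez_{ej}\le1$. Sum Lemmas 4 and 5 over the components of $G$. Since $c_e(v)=0$ for $v\ge v_{J+1}$, equation (4) gives
$$V\le12ML_G^\star+M\,\mathbb E\int\sum_{e\in T_v}c_e(v)\,dv=12ML_G^\star+\frac B2\,\mathbb E\langle z,g\rangle.$$
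Thus (6) holds with $\Theta=25ML_G^\star$, and Lemma 3 applies. ∎

### C.5 Insertion and Deletion

*Proof of Corollary 1.* Duality preserves bracketing, by Proposition 1, and it preserves monotonicity and $\mu$. It replaces the link of a smooth unit by $y\mapsto\phi(w(U))-\phi(w(U)-y)$, and the threshold $k$ of a counting unit by $|C|-k+1$. The hypotheses are also preserved by averaging. This proves the first claim.

For the second, run the algorithm twice on each of $G$ and $G^\#$, and keep the better orderings $\pi$ and $\pi'$. Both meet the bound of Theorem 1 with probability at least $7/9$. Sort the regions by $m(e)=\min\{\ell_\pi(e),\ell_{\pi'}(e)\}$.

Every predecessor $f$ of $e$ has $\ell_\pi(f)\le m(e)$ or $\ell_{\pi'}(f)\le m(e)$. In the ordering that attains $m(e)$, such regions other than $e$ have total area $m(e)-1$. In the other ordering they have area at most $m(e)$. So the merged ordering has $\ell(e)\le2m(e)$.

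Consequently, the pivot of every level has at most twice the $\ell$-value that the pivot of that level had in $\pi$ (for $G$) or in $\pi'$ (for $G^\#$). Integrating over levels shows that each loss at most doubles. ∎
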